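# The Optimal Speedup of Multi-Agent Fixed-Budget Identification in Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much $M$ agents can increase the error exponent of an arbitrary fixed-budget algorithm for Gaussian linear bandits when they reach a server only $R$ times. On a star network, the best factor that can be guaranteed is $M/\min\{M,d,\ell\}^{1/R}$. Here $d$ is the dimension and $\ell$ is the number of correct answers, for example the number of $\varepsilon$-good arms. We also determine this factor for every dominating set partition of every network. Our protocols, Runoff-Star and Runoff-Gen, use the single-agent algorithm as a black box and need not know which answers are correct. The lower bound allows fully adaptive agents and unbounded messages, and rests on Brouwer's fixed-point theorem. With a unique best arm, a final vote gains a factor $M/2$, and we show that this constant is optimal for one round. With many good arms, no one-round protocol on a star can guarantee more than a polylogarithmic gain.

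## 1 Introduction

In fixed-budget pure exploration, a learner pulls the arms of a stochastic bandit $N$ times and then answers a question about their means. The error probability of a good algorithm decays like $e^{-NE}$, and the *error exponent* $E$ measures its quality on the instance at hand.

We consider linear bandits, where the arms are vectors in $\mathbb R^d$ and the mean reward is an unknown linear function. The classical question asks for the unique best arm. Often, however, any arm within $\varepsilon$ of the best will do, and then many answers are correct.

If $M$ agents with budget $T$ each pool every observation immediately, the exponent per unit of time is multiplied by $M$. Agrawal and Blanco [1] ask whether this benefit survives on a network with little communication. Their algorithm MaLinBAI-Gen cuts the network into stars around a dominating set. The stars work independently, and a server takes a vote at the end. Their bound for this algorithm assumes a unique best arm, and its exponent depends on neither $M$ nor the partition. This leaves three questions. How much of the factor $M$ can such an architecture retain? Is a vote the right way to combine the reports? Which partition should be used?

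We answer these questions for all single-agent algorithms and all tasks with finitely many answers. The obstacle to collaboration is that independent agents can collect evidence for *different correct answers*, and such evidence does not add up. Additional good arms, which help a single agent, can therefore remove almost the entire benefit of having many agents, even as $T\to\infty$.

**Related work:** For unstructured bandits, Hillel et al. [2] showed that one communication step reduces the required budget by a factor of about $\sqrt M$. Tao, Zhang and Zhou [3] obtained $\tilde\Omega(M^{R/(R+1)})$ with $R$ steps, and proved that near-linear speedup needs $\Omega(\log M/\log\log M)$ steps. Extensions to top-arm sets and kernel bandits appear in [4, 5]. The lower bounds of [2, 3] concern a unique answer at moderate confidence. They do not restrict error exponents, for which a vote already gains $M/2$. The $\varepsilon$-good guarantee of [2] is measured against $\sum_i\max\{\Delta_i,\varepsilon\}^{-2}$, where $\Delta_i$ are the gaps. This can far exceed what one agent needs when many arms are good.

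Single-agent exponential error bounds are known for the best arm [6, 7] and for an $\varepsilon$-good arm [8]. Degenne and Koolen [9] study multiple correct answers at fixed confidence. Grossman and Moshkovitz [10] amplify the success probability of algorithms that come with a suitable tester, and Gong and Sellke [11] determine the optimal sequential rate of the underlying bandit problem. We are not aware of an earlier round–speedup tradeoff for the error exponents of adaptive agents.

Several of our tools are borrowed. Our run-off follows median elimination [12], its few-round relatives [13], and [10]. Our matrix selection lemma is the upper-barrier argument of [14, 15]. An adaptively tilted reward law is used for the lower bound in [11]. Fixed-point theorems were used in [16] to show that independent runs of a learner cannot always agree.

**Main Contributions:**

- On a star, we multiply the exponent of any single-agent algorithm by $\Omega\big(M/(R^2\min\{M,d,\ell\}^{1/R})\big)$, on all instances at once (Theorem 1). The key observation is that an algorithm's answer and pull counts always form a certificate that other agents can test.
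- We extend the protocol to any dominating set partition (Theorem 2) and prove a lower bound that matches it up to logarithmic factors, for every partition and every $R$ (Theorem 3). Good partitions come from maximum coverage, while a minimum dominating set can lose a factor $\Omega(M)$.
- For a unique best arm, we show that the optimal one-round speedup on a star is $(1/2+o(1))M$ (Theorem 4).

**Notation:** We write $[n]=\{1,\dots,n\}$, and $\preceq$ is the positive semidefinite order. The symbols $\ln$ and $\log$ denote natural and binary logarithms. The letters $c,C$ denote positive universal constants.

## 2 Problem Formulation

The arm set $\mathcal A\subset\mathbb R^d$ has $K$ elements. Pulling $a$ returns $\langle\theta,a\rangle$ plus independent $\mathcal N(0,1)$ noise. A *task* consists of $\mathcal A$, a finite answer set $\mathcal Z$, and a nonempty set $\mathcal Z^*(\theta)\subseteq\mathcal Z$ of correct answers for each $\theta\in\mathbb R^d$. We put $\ell(\theta)=|\mathcal Z^*(\theta)|$.

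A *single-agent algorithm* is a sequence $\pi=(\pi_N)$ of possibly randomized procedures, where $\pi_N$ makes $N$ adaptive pulls and returns an answer. Its exponent is
$$E_\pi(\theta)=\liminf_{N\to\infty}E_N(\theta),\qquad E_N(\theta)=-\tfrac1N\ln\Pr\nolimits_\theta[\pi_N\text{ errs}].$$

In an *$R$-round protocol* $\Pi$ on a star, each of $M$ agents pulls at most one arm in each of $T$ time steps. Time is divided into $R$ rounds, and the server fixes the length of each round when it begins. Within a round the agents act adaptively but do not communicate. After each round they exchange arbitrary messages with the server, which answers after round $R$. Shared randomness is allowed. The exponent is
$$E_\Pi(\theta)=\liminf_{T\to\infty}-\tfrac1T\ln\Pr\nolimits_\theta[\Pi\text{ errs}],$$
and the *speedup* over $\pi$ at $\theta$ is $E_\Pi(\theta)/E_\pi(\theta)$.

### 2.1 Preliminaries

A *design* is a probability distribution $\lambda$ on $\mathcal A$. We write $A(\lambda)=\sum_a\lambda(a)aa^\top$ and $\|x\|_\lambda^2=x^\top A(\lambda)x$.

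Suppose that pulls $a_1,a_2,\dots$ are fixed in advance, $V=\sum_ta_ta_t^\top$, and $\hat\theta$ is any least-squares estimate. Then $X=(\hat\theta-\theta)^\top V(\hat\theta-\theta)$ is chi-squared with $\operatorname{rank}V\le d$ degrees of freedom, so
$$\mathbb E\,e^{X/4}\le2^{d/2}.\tag{2.1}$$

Our server will reduce a list of $s$ candidates to one in $R-1$ rounds. For $R\ge2$, every integer $s\ge1$ is *admissible*, and $q(s)=s^{1/(R-1)}$ is the reduction factor per round. For $R=1$, only $s=1$ is admissible, and $q(1)=1$.

## 3 Algorithm for Star Networks

Fix $\pi$ and the true parameter $\theta$, and let $T$ be large. Put
$$b=\lfloor T/(R+2)\rfloor-K,\qquad \bar E=\inf_{N\ge b}E_N(\theta).$$
The number $\bar E$ is used only in the analysis. It tends to $E_\pi(\theta)$ as $T\to\infty$.

The *report* of a run of $\pi_N$ is the pair $(z,\lambda)$, where $z$ is its answer and $N\lambda(a)$ is its number of pulls of $a$. To an observed report we attach the function
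$$\varphi(u)=\Big(-\tfrac2N\ln\Pr\nolimits_u[\pi_N\text{ produces the report }(z,\lambda)]\Big)^{1/2},\qquad u\in\mathbb R^d.\tag{3.1}$$
It measures how surprising the report would be if the parameter were $u$.

A triple $(z,\lambda,\varphi)$ with $\varphi:\mathbb R^d\to[0,\infty)$ is a *certificate* if:

1. $|\varphi(u)-\varphi(v)|\le\|u-v\|_\lambda$ for all $u,v$;
2. $\varphi(\theta)^2\ge2\bar E$ whenever $z\notin\mathcal Z^*(\theta)$.

The first property lets us estimate $\varphi(\theta)$ by sampling nonadaptively from $\lambda$. The second says that a small value guarantees a correct answer. We *merge* certificates with a common answer by averaging their designs and taking the root mean square of their functions.

In the first round, every agent $j$ runs $\pi_b$ and obtains $(z_j,\lambda_j,\varphi_j)$. It then repeats the same pulls, and the server computes a least-squares estimate $\hat\theta_1$ from all the repeated pulls. For each admissible $s\le M$, the server forms two lists of length $s$ and gives each a *strength* $w$.

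*Agreement list:* Let $g\ge1$ be the largest integer for which there are $s$ disjoint groups of $g$ agents, each group unanimous in its answer. Merge the certificates within each group. The strength is $w=sg$.

*Spread list:* Among the $\lceil M/2\rceil$ agents with the smallest values $\varphi_j(\hat\theta_1)$, choose a multiset $J$ of size $s$ such that
$$\sum_{j\in J}A(\lambda_j)\preceq\frac{4(d+s)}M\sum_{j=1}^MA(\lambda_j).\tag{3.2}$$
Such a multiset exists by Lemma 4 in Appendix A. List the certificates of $J$. The strength is $w=sM/(16(d+s))$.

**Algorithm 1: Runoff-Star**

1. **Input:** arm set $\mathcal A$, algorithm $\pi$, budget $T$, number of agents $M$, number of rounds $R$.
2. Each agent runs $\pi_b$, repeats its pulls, and sends its report and least-squares statistics to the server.
3. The server selects the list $L_1$ that maximizes $\gamma=\min\{w,M/q(s)\}$, and sets $q=q(s)$.
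4. For $r=2,\dots,R$:
   - The server announces the average $\bar\lambda$ of the designs in $L_{r-1}$.
   - Each agent pulls each arm $a$ exactly $\lceil b\bar\lambda(a)\rceil$ times.
   - The server computes a least-squares estimate $\hat\theta_r$ from this round's pulls.
   - It keeps, as $L_r$, the $\lceil q^{R-r}\rceil$ members of $L_{r-1}$ with the smallest $\varphi(\hat\theta_r)$.
5. **Output:** the answer of the single member of $L_R$.

**Communication cost:** The protocol sends $(2R-1)M$ messages, each containing at most one answer and $O(K+d)$ numbers. Each agent makes at most $(R+1)(b+K)\le T$ pulls.

**Lemma 1.** *A report together with the function (3.1) is a certificate. Merging certificates gives a certificate.*

This follows from a change of measure and Hölder's inequality. For a list $L$, let $\beta(L)$ be the root mean square of $\varphi(\theta)$ over its members, counted with multiplicity. Define
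$$X_1=b\sum_{j=1}^M\Big(\varphi_j(\theta)^2+\|\hat\theta_1-\theta\|_{\lambda_j}^2\Big).$$
For $r\ge2$, let $X_r$ be the chi-squared variable of Section 2.1 for round $r$. Put $X=X_1+\dots+X_R$.

**Lemma 2.** *Let $m=\min\{M,d,\ell(\theta)\}$.*

*(a) Each list $L$ of strength $w$ satisfies $\beta(L)^2\le X_1/(bw)$.*

*(b) If $X_1<bM\bar E$, then for each admissible $s\le m$ some list of length $s$ has $w\ge sM/(32m)$.*

**Lemma 3.** *If $\beta(L_1)^2\le X_1/(b\gamma)$ and the output is wrong, then $X\ge b\gamma\bar E/(3R)$.*

Thus a longer list is more reliable at the start but costs more to reduce. The three lemmas are proved in Appendix B.

**Theorem 1.** *For every task, every $\pi$ and every $\theta$, Runoff-Star satisfies*
$$E_\Pi(\theta)\ge\frac1{768R(R+2)}\cdot\frac M{\min\{M,d,\ell(\theta)\}^{1/R}}\cdot E_\pi(\theta).$$

*Proof.* If $\bar E=\infty$, no wrong answer is ever reported, so assume $\bar E<\infty$.

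We first bound the exponential moment of $X$. A report $Y$ of a run with $N\le MT$ pulls takes at most $U=(MT+1)^K|\mathcal Z|$ values. If $p$ is its probability mass function under $\theta$, then
$$\mathbb E\,e^{N\varphi(\theta)^2/4}=\mathbb E\,p(Y)^{-1/2}\le U.\tag{3.3}$$
The reports are independent. Every pull used for least squares is fixed once we condition on the reports and the earlier rounds. Hence (2.1) gives $\mathbb E\,e^{X/4}\le U^M2^{dR/2}$, which is polynomial in $T$.

Take $s=\lfloor m^{1-1/R}\rfloor$, so that $s\ge m^{1-1/R}/2$ and $q(s)\le m^{1/R}$. If $X_1<bM\bar E$, Lemma 2(b) gives $\gamma\ge\gamma_0:=M/(64m^{1/R})$. By Lemmas 2(a) and 3, an error then forces $X\ge b\gamma_0\bar E/(3R)$. This inequality also holds if $X_1\ge bM\bar E$. Markov's inequality yields
$$\Pr\nolimits_\theta[\text{Error}]\le U^M2^{dR/2}\exp\Big\{-\frac{b\gamma_0\bar E}{12R}\Big\}.$$
The theorem follows because $b/T\to1/(R+2)$ and $\bar E\to E_\pi(\theta)$. ∎

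The protocol never consults $\mathcal Z^*$. When the answers are arms, one execution therefore satisfies Theorem 1 for $\varepsilon$-good arm identification at every $\varepsilon\ge0$ simultaneously.

## 4 Algorithm for Generic Networks

Now let the agents be the vertices of a graph $G$. We use the two-tier architecture of [1].

*Dominating set partition:* This is a partition $P$ of the agents into blocks, each containing a *hub* adjacent to all its other members. Let $M_1\ge\dots\ge M_n$ be the block sizes, and put $B(s)=M_1+\dots+M_{\min\{s,n\}}$.

*$R$-round protocol on $P$:* The definition is that of Section 2, except that members of the same block may also communicate after every time step. Singleton blocks give the star model. MaLinBAI-Gen is a one-round protocol on $P$.

For an integer $\nu\ge1$, define
$$W(s)=\max\Big\{B(s),\frac{sM}\nu\Big\},\qquad\Gamma(P,R,\nu)=\max_{s\text{ admissible}}\ \min\Big\{W(s),\frac M{q(s)}\Big\}.\tag{4.1}$$
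For example, $\Gamma(P,1,\nu)=\max\{M_1,M/\nu\}$. For equal blocks, $\Gamma$ is within a factor two of $M/\min\{n,\nu\}^{1/R}$ (Lemma 7).

**Algorithm 2: Runoff-Gen**

1. **Input:** as in Algorithm 1, together with $P$.
2. At the start of round 1, each block $p$ jointly runs $\pi_{M_pb}$ and obtains a certificate with function $\psi_p$.
3. All agents perform step 2 of Algorithm 1 with fresh pulls. The hubs forward all results.
4. For each admissible $s\le M$, the server forms an additional *hub list* of length $s$ and strength $w=B(s)/2$. It uses only blocks $p\le\min\{s,n\}$, and repeats the certificate of block $p$ at most $2sM_p/B(s)$ times.
5. Continue from step 3 of Algorithm 1, choosing among all three kinds of list.

In step 2, the hub keeps a buffer of unused rewards for each arm. When $\pi$ requests an arm whose buffer is empty, the whole block pulls that arm once. Fewer than $KM_p$ rewards are left over, so the step takes at most $b+K$ time steps. The total time is at most $(R+2)(b+K)\le T$.

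**Communication cost:** The server exchanges $(2R-1)n$ messages with the hubs. All other messages stay inside blocks.

**Theorem 2.** *For every $P$, every task, every $\pi$ and every $\theta$, Runoff-Gen satisfies*
$$E_\Pi(\theta)\ge\frac{\Gamma\big(P,R,\min\{d,\ell(\theta)\}\big)}{384R(R+2)}\,E_\pi(\theta).$$

The proof checks that hub lists satisfy Lemma 2(a) and then follows that of Theorem 1. It is given in Appendix C.

***Remark (choice of partition):*** Let $D(s)$ be the largest number of vertices covered by at most $s$ closed neighborhoods of $G$. Every partition has $B(s)\le D(s)$. For a given $s$, equality is attained by using the best centers as hubs and making the uncovered vertices singleton blocks. Hence $\max_P\Gamma$ is given by (4.1) with $D$ in place of $B$. Greedy coverage reaches $(1-1/e)D(s)$ vertices [17], so trying every $s$ approximates this maximum within $1-1/e$ in polynomial time.

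A minimum dominating set can be much worse. Join a center to $k$ vertices, and attach two leaves to each of these. The unique minimum dominating set consists of the $k$ middle vertices and gives $\Gamma(P,1,M)\le4$. Using the center as a hub gives $k+1>M/3$.

## 5 Lower Bounds

**Theorem 3.** *Fix $P,R,\nu$ and let $m=\min\{n,\nu\}$. There are a task in dimension $d\le\nu$, a single-agent algorithm $\pi$, and a finite set $\Theta$ on which $\ell(\theta)\le\nu$ and $E_\pi(\theta)>0$, with the following property. For every $R$-round protocol $\Pi$ on $P$, some $\theta\in\Theta$ satisfies*
$$E_\Pi(\theta)\le C\,\Gamma(P,R,\nu)\log^3(2m)\,E_\pi(\theta).$$

In the nontrivial range, the task is to find a $\tfrac12$-good arm in an ordinary bandit where most arms are optimal. The difficulty is that the agents are adaptive. If an adversary spoils the arm they agreed to examine, they can all move to the same next choice without communicating. We therefore spoil the arms that are popular *after* the agents have reacted to the spoiling. Brouwer's theorem resolves this circularity. The proof is in Appendix D.1.

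Let $S(P,R,\nu)$ be the supremum of the numbers $S$ with the following property: for every task and every $\pi$, some $R$-round protocol on $P$ has $E_\Pi(\theta)\ge S\,E_\pi(\theta)$ whenever $\min\{d,\ell(\theta)\}\le\nu$.

**Corollary 1.** *With $m=\min\{n,\nu\}$,*
$$\frac{c\,\Gamma(P,R,\nu)}{\log^2(2m)}\le S(P,R,\nu)\le C\,\Gamma(P,R,\nu)\log^3(2m).$$

*Proof.* The right inequality is Theorem 3. For the left one, apply Theorem 2 with $R'=\min\{R,\lceil\log(2m)\rceil\}$ rounds, noting that $\Gamma$ is nonincreasing in $\nu$. If $R'<R$, Lemma 7 gives $\Gamma(P,R',\nu)\ge M/4\ge\Gamma(P,R,\nu)/4$. ∎

For equal blocks, the number of rounds needed for speedup $M/\operatorname{polylog}m$ is therefore $\Theta(\log m/\log\log m)$. When the answer is unique, we can also identify the leading constant for one round.

**Theorem 4.** *On a star, a plurality vote over independent runs of $\pi_T$ has $E_\Pi(\theta)\ge\frac M2E_\pi(\theta)$ whenever $\ell(\theta)=1$. Conversely, for all large $M$ there are an arm set, a finite set $\Theta$ of instances with unique best arms, and a best-arm algorithm $\pi$ with $E_\pi>0$ on $\Theta$, such that every one-round protocol has*
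$$E_\Pi(\theta)\le\big(M/2+CM^{5/6}\big)E_\pi(\theta)\quad\text{for some }\theta\in\Theta.$$

The proof is in Appendix D.2.

## 6 Conclusion and Future Work

Up to logarithmic factors, the quantity $\Gamma$ is the gain in error exponent that a two-tier network can guarantee. On a star, a final vote is asymptotically optimal among one-round protocols when the best arm is unique. With many good arms in high dimension, one round guarantees essentially no more than the largest block achieves alone.

Three limitations remain. The bounds in Corollary 1 differ by logarithmic factors. The results concern exponents under Gaussian noise, and the polynomial prefactor makes our finite-time bound useful only for large $T$. Finally, evaluating (3.1) for an arbitrary algorithm may be expensive, and we make no claim about the server's running time.

## Appendix A: Technical Lemmas

**Lemma 4** (after [14, 15]). *For positive semidefinite $d\times d$ matrices $A_1,\dots,A_h$ and an integer $s\ge1$, some multiset $J$ of $s$ indices satisfies*
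$$\sum_{j\in J}A_j\preceq\frac{2(d+s)}h\sum_{j=1}^hA_j.$$

*Proof.* The claim is trivial if the sum is zero. Otherwise restrict to its range and change basis so that $\sum_jA_j=I$. Put $u_t=2(d+t)/h$. We construct sums $S_t$ of $t$ of the matrices such that
$$S_t\prec u_tI,\qquad\operatorname{tr}(u_tI-S_t)^{-1}\le h/2.$$
The choice $S_0=0$ works.

Given $S_t$, let $D_0=(u_tI-S_t)^{-1}$ and $D=(u_{t+1}I-S_t)^{-1}$. Then
$$\delta:=\operatorname{tr}D_0-\operatorname{tr}D=\tfrac2h\operatorname{tr}(D_0D)\ge\tfrac2h\operatorname{tr}D^2.$$
The average over $j$ of $\operatorname{tr}(DA_j)+\operatorname{tr}(D^2A_j)/\delta$ is therefore at most $1$. Choose an index where this expression is at most $1$, and set $S_{t+1}=S_t+A_j$.

We have $\tau:=\operatorname{tr}(DA_j)<1$, because either $A_j=0$ or the second term is positive. Since $D^{1/2}A_jD^{1/2}\preceq\tau I$, the matrix $D^{-1}-A_j=u_{t+1}I-S_{t+1}$ is positive definite and
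$$(D^{-1}-A_j)^{-1}\preceq D+\frac{DA_jD}{1-\tau}.$$
The right side has trace at most $\operatorname{tr}D+\delta=\operatorname{tr}D_0\le h/2$. This completes the induction. ∎

**Lemma 5.** *Let $L$ be a list of $k$ pairs $(\lambda,\varphi)$, where each $\varphi$ is nonnegative and $1$-Lipschitz for $\|\cdot\|_\lambda$. Let $\bar\lambda$ be their average design. For any $u$, let $L'$ consist of $k'$ members with the smallest $\varphi(u)$. Then*
$$\beta(L')\le\beta(L)+\big(1+\sqrt{k/k'}\big)\|u-\theta\|_{\bar\lambda}.$$

*Proof.* Write $\beta_u$ for the root mean square at $u$. The sum of $(\varphi(u)-\varphi(\theta))^2$ over $L$ is at most $k\|u-\theta\|_{\bar\lambda}^2$. The triangle inequality gives
$$\beta(L')\le\beta_u(L')+\sqrt{k/k'}\,\|u-\theta\|_{\bar\lambda},\qquad\beta_u(L)\le\beta(L)+\|u-\theta\|_{\bar\lambda}.$$
Finally, $\beta_u(L')\le\beta_u(L)$ by the choice of $L'$. ∎

**Lemma 6.** *Let $f:[0,1]^K\to[0,\infty)^K$ be continuous, let $\mu>0$, and let $x^0\in[0,1]^K$ be rational. There is a rational $x\in[0,1]^K$ with $x\ge x^0$ such that, for every $i$,*
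$$x_i>x_i^0\ \Rightarrow\ f_i(x)>\mu,\qquad\qquad x_i<1\ \Rightarrow\ f_i(x)<2\mu.$$

*Proof.* The map with coordinates $\max\{x_i^0,\min\{1,f_i(x)/\mu-1\}\}$ is a continuous self-map of the cube. By Brouwer's theorem it has a fixed point, which satisfies both implications. The inequalities are strict, so they persist when the coordinates with $x_i^0<x_i<1$ are moved to nearby rationals. ∎

## Appendix B: Missing proofs of Section 3

### B.1 Proof of Lemma 1

Let $F$ be the event that $\pi_N$ produces the given report. The laws of the run under different parameters are mutually absolutely continuous, so $\varphi$ is finite. If $z$ is wrong at $\theta$, then $F$ is contained in the error event, which gives property 2.

For property 1, let $a_t$ and $y_t$ be the pulls and rewards, and put $\delta_t=\langle u-v,a_t\rangle$. The likelihood ratio is
$$\Lambda=\frac{d\Pr_u}{d\Pr_v}=e^{Z-Q/2},\qquad Z=\sum_t\delta_t(y_t-\langle v,a_t\rangle),\qquad Q=\sum_t\delta_t^2.$$
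For every $p$ we have $\mathbb E_v\,e^{pZ-p^2Q/2}=1$. On $F$, the variable $Q$ equals the constant $h^2:=N\|u-v\|_\lambda^2$. Hence $\mathbb E_v[\Lambda^p\mathbf 1_F]\le e^{p(p-1)h^2/2}$. For $p>1$, Hölder's inequality gives
$$\Pr\nolimits_u[F]\le e^{(p-1)h^2/2}\,\Pr\nolimits_v[F]^{1-1/p}.$$
With $x=\sqrt N\varphi(v)$, this reads $N\varphi(u)^2\ge(1-1/p)x^2-(p-1)h^2$.

If $x>h>0$, the choice $p=x/h$ gives $\sqrt N\varphi(u)\ge x-h$. This conclusion is trivial if $x\le h$. It also holds if $h=0$, since then $\Lambda=1$ on $F$. Exchanging $u$ and $v$ proves property 1.

Merging clearly preserves property 2. It preserves property 1 because the difference of two root mean squares is at most the root mean square of the differences, and $\|u-v\|_\lambda^2$ is linear in $\lambda$. ∎

### B.2 Proof of Lemma 2

(a) The groups of an agreement list are disjoint, so $\beta^2\le\frac1{sg}\sum_j\varphi_j(\theta)^2\le X_1/(bsg)$.

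For a spread list, property 1 gives $\sum_j\varphi_j(\hat\theta_1)^2\le2X_1/b$. For each $j\in J$, at least $M/2$ agents have a value at $\hat\theta_1$ at least as large as that of $j$. Thus $\varphi_j(\hat\theta_1)^2\le4X_1/(bM)$. Moreover, (3.2) gives
$$\frac1s\sum_{j\in J}\|\hat\theta_1-\theta\|_{\lambda_j}^2\le\frac{4(d+s)X_1}{sbM}.$$
By the triangle inequality,
$$\beta\le2\sqrt{\frac{X_1}{bM}}+2\sqrt{\frac{(d+s)X_1}{sbM}}\le4\sqrt{\frac{(d+s)X_1}{sbM}}=\sqrt{\frac{X_1}{bw}}.$$

(b) If $m=M$, the agreement list has $w\ge s=sM/m$. If $m=d$, the spread list has $w\ge sM/(32d)$ because $s\le d$.

Suppose that $m=\ell(\theta)$. Each wrong agent contributes at least $2b\bar E$ to $X_1$, so more than half of the agents are right. Put $g_0=\lfloor M/(4m)\rfloor$. If $g_0\ge1$, the supporters of the $m$ correct answers contain at least $M/(2g_0)-m\ge m\ge s$ disjoint unanimous groups of size $g_0$. In every case, $g\ge\max\{1,g_0\}\ge M/(8m)$. ∎

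### B.3 Proof of Lemma 3

In round $r\ge2$ the design matrix dominates $MbA(\bar\lambda)$, so $\|\hat\theta_r-\theta\|_{\bar\lambda}^2\le X_r/(Mb)$. We also have $|L_{r-1}|/|L_r|\le2q$, $\;1+\sqrt{2q}\le\sqrt{6q}$, and $q/M\le1/\gamma$. Lemma 5 therefore gives
$$\beta(L_r)\le\beta(L_{r-1})+\sqrt{6X_r/(b\gamma)}.$$
Summing and applying Cauchy–Schwarz, we obtain $\beta(L_R)^2\le6RX/(b\gamma)$. If the output is wrong, property 2 gives $\beta(L_R)^2\ge2\bar E$, and the claim follows. ∎

## Appendix C: Missing proofs of Section 4

**Lemma 7.** *Let $m=\min\{n,\nu\}$. Then $W(s)\ge sM/m$ for $s\le m$, and the maximum in (4.1) is attained at some $s\le m$. Moreover, $M/(2m^{1/R})\le\Gamma\le M$. For equal blocks, $\Gamma\le M/m^{1/R}$.*

*Proof.* For $s\le n$ we have $B(s)\ge sM/n$, which gives the first claim. In particular $W(m)\ge M$, so increasing $s$ beyond $m$ cannot help. The choice $s=\lfloor m^{1-1/R}\rfloor$ gives the lower bound on $\Gamma$, and $q(s)\ge1$ gives $\Gamma\le M$.

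For equal blocks, $W(s)=sM/m$ when $s\le m$. The minimum in (4.1) is then at most $(sM/m)^{1/R}(M/q(s))^{1-1/R}=M/m^{1/R}$. ∎

### C.1 Proof of Theorem 2

Hub lists exist because $\sum_{p\le\min\{s,n\}}\lfloor2sM_p/B(s)\rfloor\ge2s-s=s$.

Enlarge $X_1$ by adding $b\sum_pM_p\psi_p(\theta)^2$. Lemma 2 remains true for the two earlier kinds of list. A hub list satisfies
$$\beta^2\le\frac2{B(s)}\sum_pM_p\psi_p(\theta)^2\le\frac{X_1}{bw},$$
so Lemma 3 applies to whichever list is selected. The block reports are independent of each other and of the individual reports. By (2.1) and (3.3), $\mathbb E\,e^{X/4}\le U^{2M}2^{dR/2}$.

Let $\nu=\min\{d,\ell(\theta)\}$, and let $s\le\min\{n,\nu\}$ attain $\Gamma$. If $X_1<bM\bar E$, then Lemma 2(b) and the hub list supply a list of length $s$ with $w\ge W(s)/32$. Hence $\gamma\ge\Gamma/32$, and an error forces $X\ge b\Gamma\bar E/(96R)$. This inequality also holds if $X_1\ge bM\bar E$. Therefore
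$$\Pr\nolimits_\theta[\text{Error}]\le U^{2M}2^{dR/2}\exp\Big\{-\frac{b\Gamma\bar E}{384R}\Big\}.$$
Letting $T\to\infty$ finishes the proof. ∎

## Appendix D: Proof of Lower Bounds

### D.1 Proof of Theorem 3

Write $\Gamma=\Gamma(P,R,\nu)$. If $\Gamma>M/256$, take best-arm identification with $\mathcal A=\Theta=\{-1,1\}\subset\mathbb R$. Every pull is equivalent to one $\mathcal N(\theta,1)$ sample. The sign of the sample mean has exponent $1/2$ per sample and minimizes the sum of the two error probabilities. So every protocol has exponent at most $M/2$ on one instance, and the claim holds.

Assume from now on that $\Gamma\le M/256$.

**Step 1: parameters.** Put $\rho=M/(128\Gamma)\ge2$ and $s=\lfloor\rho^{R-1}\rfloor$. The admissible integer $s'=\min\{s,m\}$ has $M/q(s')\ge M/\rho>\Gamma$. By (4.1), $W(s')\le\Gamma$. Since $W(m)\ge M$, we must have $s'=s<m$. Using Lemma 7, we obtain
$$B(s)\le\Gamma,\qquad sM/m\le\Gamma.\tag{D.1}$$

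Let $K$ be the largest power of two not exceeding $m$. Then $\rho^R\le2s\rho\le m/64\le K/32$, and in particular $R\le\log K$. Put $k_r=\rho^{R+1-r}$ for $r\in[R+1]$. For every $r\in[R]$,
$$\sum_{r'=1}^{R+1}k_{r'}\le K/16,\qquad\sum_{r'>r}k_{r'}\le2k_{r+1}\le4s.\tag{D.2}$$

The arms are the standard basis vectors of $\mathbb R^K$. An arm is a correct answer if its mean is within $1/2$ of the largest mean. Let $\Theta$ consist of the vectors in $\{0,-1/K,\dots,-1\}^K$ with at most $K/16$ nonzero coordinates. Both $d$ and $\ell(\theta)$ are at most $K\le\nu$.

**Step 2: one agent.** Let $\pi$ be Sequential Halving [6] with $H=\log K$ phases. A phase with $k$ surviving arms pulls each of them $\lfloor N/(Hk)\rfloor$ times and keeps the empirically better half. Guarantees of the kind we need appear in [8], and we derive one directly.

Apply Lemma 5 with $\varphi_i(u)=\max\{0,-u_i\}$ and $\lambda_i$ the point mass on arm $i$. For $\theta\in\Theta$, the value $\varphi_i(\theta)$ is the gap of arm $i$. Thus $\beta\le1/4$ initially, and an error requires $\beta>1/2$ at the end. Phase $p$ raises $\beta$ by at most $\sqrt{6Y_p/(N/H-K)}$, where $Y_p$ is the chi-squared variable of that phase. By Cauchy–Schwarz, an error forces $\sum_pY_p\ge(N/H-K)/(96H)$. Then (2.1) gives
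$$E_\pi(\theta)\ge\frac1{384\log^2K}\qquad(\theta\in\Theta).\tag{D.3}$$

**Step 3: an auxiliary law.** Fix a protocol and a budget $T$. Draw all random seeds at the start and include them in the history. We define a law $\mathbb Q$ under which the mean vector in round $r$ is $-x^r$, where $x^r\in[0,1]^K$ depends on the history before that round. Start with $x^0=0$.

The history before round $r$ determines its length $t_r$. If $t_r=0$, put $x^r=x^{r-1}$. Otherwise, let $f_i(x)$ be the conditional expected number of pulls of arm $i$ in this round, by all agents together, if the means are $-x$.

The function $f$ is continuous. Indeed, the pull counts are bounded functions of a finite table of Gaussian rewards, whose law is continuous in $x$ in total variation. Apply Lemma 6 with starting point $x^{r-1}$ and threshold $\mu_r=Mt_r/k_r$. Let $x^r$ be the first suitable vector in a fixed enumeration of the rational vectors, so that the choice is measurable. Since $\sum_if_i\le Mt_r$:

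- $x^r\ge x^{r-1}$, and at most $k_r$ coordinates change;
- every arm with $x_i^r<1$ has conditional expected count below $2\mu_r$.

After the last round, obtain $x^{R+1}$ by raising the coordinate of the output arm to $1$. Round all its coordinates up to multiples of $1/K$, and call the negative of the result $\vartheta$. By (D.2), $\vartheta\in\Theta$. The output has gap $1$ at $\vartheta$, so it is wrong there.

**Step 4: few pulls distinguish $\mathbb Q$ from $\vartheta$.** By (D.1), the $s$ largest blocks make at most $\Gamma t_r$ pulls in round $r$. Each remaining block makes at most $h_r=\Gamma t_r/s$ pulls.

Fix a round with $t_r>0$ and an arm $i$ with $x_i^r<1$. Let $Y$ count the pulls of $i$ by the remaining blocks in this round. Given the history, the blocks act independently. The inequality $e^y\le1+(e-1)y$ on $[0,1]$ gives, conditionally on the history,
$$\mathbb E\,e^{Y/h_r}\le e^{2(e-1)\mu_r/h_r}\le e^{4\mu_r/h_r}.$$
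By Markov's inequality and a union bound, with $\mathbb Q$-probability at least $3/4$, all these counts satisfy $Y\le4\mu_r+h_r\ln(4RK)$. Call this event $F_1$.

Let $I_r=\{i:x_i^r\ne x_i^{R+1}\}$. Every arm in $I_r$ has $x_i^r<1$, and $|I_r|\le2k_{r+1}\le4s$ by (D.2). On $F_1$, the number of pulls of $I_r$ in round $r$ is at most
$$\Gamma t_r+8k_{r+1}\mu_r+4sh_r\ln(4RK)=\Gamma t_r\big(1025+4\ln(4RK)\big).$$

Enumerate all pulls in time order. For $\theta\in\Theta$, let $\delta_t(\theta)\in[-1,1]$ be the mean of pull $t$ under $\mathbb Q$ minus its mean under $\theta$. A pull outside $I_r$ in round $r$ has $|\delta_t(\vartheta)|\le1/K$. Also $M/K^2\le\Gamma$, since $\Gamma\ge M/m\ge M/(2K)$. Summing over the rounds and using $R\le\log K$, we find that on $F_1$,
$$\sum_t\delta_t(\vartheta)^2\le C\,\Gamma T\ln K.\tag{D.4}$$

**Step 5: change of measure.** Let $\xi_t$ be the noise of pull $t$ under $\mathbb Q$. For each fixed $\theta\in\Theta$,
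$$\ln\frac{d\mathbb Q}{d\Pr_\theta}=\sum_t\delta_t(\theta)\xi_t+\frac12\sum_t\delta_t(\theta)^2.$$
The first sum is a martingale with variance at most $MT$. By Chebyshev's inequality, with $\mathbb Q$-probability at least $3/4$ it is at most $2\sqrt{|\Theta|MT}$ for all $\theta\in\Theta$ simultaneously. Call this event $F_2$.

On the event $\{\vartheta=\theta\}$, the output is wrong at $\theta$. Since $\mathbb Q[F_1\cap F_2]\ge1/2$, inequality (D.4) gives
$$\sum_{\theta\in\Theta}\Pr\nolimits_\theta[\text{Error}]\ge\sum_{\theta\in\Theta}\Pr\nolimits_\theta\big[F_1\cap F_2\cap\{\vartheta=\theta\}\big]\ge\frac12\exp\Big\{-C\Gamma T\ln K-2\sqrt{|\Theta|MT}\Big\}.$$
The finite set $\Theta$ does not depend on $T$. Hence one fixed $\theta$ has the largest error probability for infinitely many $T$, and it satisfies $E_\Pi(\theta)\le C\Gamma\ln K$. Comparing with (D.3) proves the theorem. ∎

### D.2 Proof of Theorem 4

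If the correct answer is unique and loses the vote, then at least $M/2$ agents are wrong. This has probability at most $2^M\Pr_\theta[\pi_T\text{ errs}]^{M/2}$, which proves the first statement.

For the converse, put $k=\lceil M^{1/3}\rceil$ and let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$. Identify $\sigma\in\{\pm1\}^k$ with $\sum_{i\ge1}\sigma_ie_i$. The arms are $e_1,\dots,e_k$ and the vectors $e_0+\sigma/k$. The instances are $\theta_\sigma=2e_0+\sigma$, and the unique best arm of $\theta_\sigma$ is $e_0+\sigma/k$.

**One agent.** Put $\eta=2/\sqrt k$ and $h=(1-\eta)N/k$. For each $i$ in turn, pull $e_i$ until the sum $S_t$ of its rewards leaves $(-h,h)$, and estimate $\sigma_i$ by the sign of that sum. Answer arbitrarily if the budget runs out.

Since $e^{-2\sigma_iS_t}$ is a mean-one martingale, each sign is wrong with probability at most $e^{-2h}$. The untruncated durations $D_i$ are independent, and
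$$\Pr[D_i>t]\le\Pr[\sigma_iS_t<h]\le e^{\eta h-(\eta-\eta^2/2)t}.$$
If $\sum_iD_i>N$, there are integers $0\le t_i<D_i$ with sum $N-k$. A union bound over these integers bounds the probability of this event by
$$(N+1)^ke^{\eta kh-(\eta-\eta^2/2)(N-k)}\le(N+1)^ke^ke^{-2N/k}.$$
Thus $E_\pi(\theta_\sigma)\ge2(1-\eta)/k$ for every $\sigma$.

**One round.** Fix $T$ and all random seeds, so that the agents' transcripts are independent. Let $\sigma$ and $\sigma'$ differ only in coordinate $i$. Under $\theta_\sigma$, the log-likelihood ratio of agent $j$'s transcript against $\theta_{\sigma'}$ is $\sum_t(\delta_t\xi_t+\delta_t^2/2)$, where $|\delta_t|=2|\langle a_t,e_i\rangle|\le2$. Its second moment is at most $16T^2$. Write $x_j(\sigma,\sigma')$ for its mean.

Every arm has $\sum_{i\ge1}\langle a,e_i\rangle^2\le1$, so the means $x_j(\sigma,\sigma')$ sum to at most $2T$ over the $k$ neighbors of $\sigma$. Averaging over the edges of the cube gives neighbors $\sigma,\sigma'$ such that
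$$x+y\le4MT/k,\qquad\text{where }x=\sum_jx_j(\sigma,\sigma'),\quad y=\sum_jx_j(\sigma',\sigma).$$

Define $\mathbb Q$ by independently giving each agent the instance $\theta_\sigma$ with probability $y/(x+y)$, and $\theta_{\sigma'}$ otherwise. If $x+y=0$, any probability will do. Adjoin the same coins, independently of the data, to the two true laws.

The log-likelihood ratio of $\mathbb Q$ against either true law is a sum of $M$ independent terms. Under $\mathbb Q$, its mean is $xy/(x+y)\le MT/k$ (zero if $x+y=0$), and its variance is at most $16MT^2$. By Chebyshev's inequality, with $\mathbb Q$-probability at least $1/2$ both log-likelihood ratios are at most $MT/k+8T\sqrt M$.

Any output is wrong for at least one of the two instances. Therefore
$$\sum_\sigma\Pr\nolimits_{\theta_\sigma}[\text{Error}]\ge\tfrac12\exp\{-MT/k-8T\sqrt M\}.$$
This holds for every value of the seeds, and hence on average over them. As in D.1, some fixed $\sigma$ has $E_\Pi(\theta_\sigma)\le M/k+8\sqrt M$. The speedup at this instance is at most
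$$\frac{M/2+4k\sqrt M}{1-2/\sqrt k}=\frac M2+O(M^{5/6}).\qquad∎$$
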